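# A Short Proof of the StreamGreedy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Gomes & Krause (2010) for StreamGreedy, an algorithm that selects $k$ exemplars from a data stream by pairwise exchanges. Their theorem says that the algorithm reaches half the optimum of a monotonic submodular objective, up to an additive error, even when the objective is only known approximately. We derive it from a single invariant, which is verified in one line from the definition of submodularity. The proof is self-contained and keeps the original error term and time bound. We also show that the acceptance threshold assumed in the original analysis cannot be dropped.

## 1. Introduction

Large data sets are often summarized by a few representative items. When the data do not fit in memory, a natural strategy is to store $k$ items and replace one whenever the stream offers something better. Gomes & Krause (2010) call this strategy StreamGreedy. Their main result (Theorem 4 of that paper) is that it attains nearly half the optimal utility after a bounded number of steps.

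The substance of the result is that a selection which no single exchange improves is half-optimal. The proofs of this fact known to us combine two auxiliary estimates. One bounds the gain from inserting an optimal solution, and the other bounds the losses from deleting selected items. Each needs its own induction or telescoping sum.

In this note we use neither estimate. We take two copies of the selection and *split* each exchange between them, deleting from one copy and inserting into the other. By diminishing returns, the split exchange gains no more than the real one. After $k$ such moves, one copy is empty and the other contains an optimal solution. The factor $1/2$ appears because there were two copies.

## 2. Problem statement

Let $\mathcal V$ be a finite set of items and $k\ge1$ a budget. The utility $F:2^{\mathcal V}\to[0,B]$ is monotonic and submodular, and $\mathrm{OPT}=\max_{|\mathcal A|\le k}F(\mathcal A)$. The algorithm sees only an estimate $\widehat F$ of $F$.

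A selection occupies $k$ memory slots, and two slots may hold the same item. We therefore treat selections as multisets, and let $F$ and $\widehat F$ ignore repetitions. (The original proof likewise takes the final selection to have $k$ members.) We write $\mathcal A+s$ and $\mathcal A-s$ for inserting and deleting one copy of $s$, and put $F(s\mid\mathcal X)=F(\mathcal X+s)-F(\mathcal X)$. Then

$$F(s\mid\mathcal Y)\le F(s\mid\mathcal X)\qquad\text{whenever }\mathcal X\subseteq\mathcal Y. \tag{2.1}$$

For $s\notin\mathcal Y$ this is the definition of submodularity. For $s\in\mathcal Y$ the left side is zero and the right side is nonnegative.

At step $t$ the stream offers a nonempty block $\mathcal B_t\subseteq\mathcal V$. For some integer $\rho\ge1$, no item is absent from more than $\rho$ consecutive blocks. Equivalently, any $\rho+1$ consecutive blocks cover $\mathcal V$.

## 3. StreamGreedy

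**Algorithm 1** StreamGreedy (Gomes & Krause, 2010)

1. Start from $\mathcal A_0=\emptyset$. At steps $t=1,\dots,k$, insert an item $s\in\mathcal B_t$ maximizing $\widehat F(\mathcal A_{t-1}+s)$.
2. At each step $t>k$, find $a\in\mathcal A_{t-1}$ and $s\in\mathcal A_{t-1}\cup\mathcal B_t$ maximizing $\widehat F(\mathcal A_{t-1}-a+s)$.
   - If this value exceeds $\widehat F(\mathcal A_{t-1})+\eta$, the step *succeeds*, and $\mathcal A_t=\mathcal A_{t-1}-a+s$.
   - Otherwise the step *fails*, and $\mathcal A_t=\mathcal A_{t-1}$.
3. Halt after $\rho+1$ failures in a row. At all later times, $\mathcal A_t$ denotes the output.

**The acceptance threshold.** In Algorithm 1 a failed step leaves the selection unchanged. The proof of Gomes & Krause explicitly assumes such a threshold, and Buschjäger et al. (2020) include it in their statement of the algorithm. Whether a gain of exactly $\eta$ counts as a success makes no difference below. The pseudocode printed in the original paper, however, carries out the best exchange at failed steps too. We call that version *eager* and treat it in Proposition 3.

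## 4. Theoretical analysis

**Selections that no exchange improves.** We begin with a statement that does not involve the stream. All proofs are in the Appendix.

**Proposition 1.** *Let $\mathcal A$ consist of $k$ items, and suppose that $F(\mathcal A-a+o)\le F(\mathcal A)+\gamma$ for all $a\in\mathcal A$ and $o\in\mathcal V$. Then $\mathrm{OPT}\le 2F(\mathcal A)+k\gamma$.*

The statement is classical (see Sec. 5). Our contribution is its proof, which follows the total value of two copies of $\mathcal A$ as they move apart.

**The streaming guarantee.** The next result is Theorem 4 of Gomes & Krause (2010). They require $\widehat F$ to be accurate on sets of size up to $2k$, but size $k$ is enough.

**Theorem 2.** *Let $\eta>0$, and suppose that $|\widehat F(\mathcal A)-F(\mathcal A)|\le\varepsilon$ whenever $|\mathcal A|\le k$. Then at every time $t\ge T=\rho B/\eta$, the selection of StreamGreedy satisfies*

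$$F(\mathcal A_t)\ge\tfrac12\,\mathrm{OPT}-k(\varepsilon+\eta). \tag{4.1}$$

Intuitively, an algorithm that has halted is covered by Proposition 1. One that is still running has succeeded so often that its value must be large.

**Eager exchanges.** Without the threshold, the selection can drift during a run of failures. The guarantee then survives for the late steps that are actually executed, but not for an early output.

**Proposition 3.** *Under the hypotheses of Theorem 2, the eager version satisfies (4.1) at every step $t\ge T$ that it executes. However, for each $k\ge6$ there is an instance with $\varepsilon=0$ on which its output violates (4.1) and has value at most $(2/k)\,\mathrm{OPT}$.*

## 5. Related Work

The factor $1/2$ for pairwise exchanges is due to Nemhauser et al. (1978), and to Fisher et al. (1978) for matroids. Gomes & Krause (2010) adapt the former analysis. They sort the final selection in greedy order, show that its increments decrease, and bound the optimum by a sum of gains over the first $k-1$ items. They then compare each gain with the last increment and sum the increments. The idea of bounding time by counting successes is also theirs. Their count omits the first $k$ steps and the error of $\widehat F$, and ours includes both.

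The closest and shortest earlier arguments we know are Vondrák's proof of Lemma 2 in Lee et al. (2009), and Case 1 in the proof of Theorem 1 of Sarpatwar et al. (2017). Specialized to our setting with $\gamma=0$, they pair the items $o_i$ of an optimal set $\mathcal O$ with distinct items $a_i$ of $\mathcal A$ and show that

$$F(\mathcal A\cup\mathcal O)-F(\mathcal A)\le\sum_i F(o_i\mid\mathcal A)\le\sum_i F(o_i\mid\mathcal A-a_i)\le\sum_i F(a_i\mid\mathcal A-a_i)\le F(\mathcal A).$$

The first and last inequalities are the two auxiliary estimates of Sec. 1. Written out, this argument appeals to submodularity three times and telescopes twice. Ours appeals to it twice, within one inequality, and telescopes once. It needs no greedy order, extremal item or averaging. The elementary ingredients are the classical ones, and the saving comes from collecting them in one invariant. Tracking $F(\mathcal X)+F(\mathcal Y)$ for two nested sets is familiar from the double greedy algorithm of Buchbinder et al. (2012), where the sets move toward each other.

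Other acceptance rules for streaming exchanges are analyzed by Chakrabarti & Kale (2014), Buchbinder et al. (2015) and Huang et al. (2020). Their guarantees concern different algorithms. Badanidiyuru et al. (2014) give a coverage example on which one pass of StreamGreedy performs poorly. The instance in Proposition 3 is an adaptation of theirs, arranged so that the stopping rule fires on a cyclic stream however ties are broken.

## 6. Conclusions

The StreamGreedy guarantee follows from one observation and a count of successful steps. The observation is that an exchange cannot gain more when its deletion is applied to a smaller set and its insertion to a larger one. The acceptance threshold is needed in only one place, to ensure that every item was tested against the same final selection.

## Appendix: Proofs

*Proof of Proposition 1.* Let $\mathcal O$ be an optimal selection, padded if necessary to $k$ items. Start with $\mathcal X=\mathcal Y=\mathcal A$ and make $k$ moves. Each move deletes any item $a$ from $\mathcal X$ and inserts the next item $o$ of $\mathcal O$ into $\mathcal Y$. Since $\mathcal X-a\subseteq\mathcal A-a\subseteq\mathcal Y$, (2.1) shows that the move changes $F(\mathcal X)+F(\mathcal Y)$ by

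$$F(o\mid\mathcal Y)-F(a\mid\mathcal X-a)\;\le\;F(o\mid\mathcal A-a)-F(a\mid\mathcal A-a)\;=\;F(\mathcal A-a+o)-F(\mathcal A)\;\le\;\gamma .$$

The sum starts at $2F(\mathcal A)$ and ends at $F(\emptyset)+F(\mathcal A\cup\mathcal O)\ge\mathrm{OPT}$. □

*Proof of Theorem 2.* Suppose first that the algorithm halted before step $t$. Its last $\rho+1$ steps offered every item to the same selection $\mathcal A_t$, and all of them failed. So Proposition 1 applies with $\gamma=\eta+2\varepsilon$ and gives $F(\mathcal A_t)\ge\frac12\mathrm{OPT}-k(\varepsilon+\eta/2)$.

Now suppose that step $t$ is executed and $k\ge2$. Let $m$ be the number of successes up to and including step $t$. Each raises $\widehat F$ by at least $\eta$, and no failure lowers it. Since $F\ge0$, this gives $F(\mathcal A_t)\ge m\eta-2\varepsilon$. Before step $t$ there were never $\rho+1$ failures in a row, so

$$\rho B/\eta\;\le\;t\;\le\;k+(m+1)(\rho+1)\;\le\;2\rho(m+k),$$

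where the last step uses $k\le2\rho(k-1)$ and $\rho+1\le2\rho$. Hence $F(\mathcal A_t)\ge B/2-k\eta-2\varepsilon$, which implies (4.1).

Finally, suppose that step $t$ is executed and $k=1$. If $t\le\rho$, then $B\le\eta$ and the right side of (4.1) is negative. Otherwise each item $o$ was offered at some step $u\le t$, so $\widehat F(\{o\})\le\widehat F(\mathcal A_u)+\eta\le\widehat F(\mathcal A_t)+\eta$, and Proposition 1 applies as in the first case. □

*Proof of Proposition 3.* An eager exchange never lowers $\widehat F$, because $s=a$ is among the candidates. The last two paragraphs of the preceding proof therefore apply unchanged, which proves the first claim.

For the second claim, take disjoint rows $R_0,\dots,R_k$ of $k$ points each, and give each point of $R_i$ weight $i$. The items are all the single points and the whole rows $R_1,\dots,R_k$. Let $F(\mathcal A)$ be the total weight covered by $\mathcal A$ plus the number of distinct single-point items in $\mathcal A$. This is a coverage function plus a nonnegative additive function, so it is monotonic and submodular. Put $\widehat F=F$, $\eta=2$ and $\rho=n=|\mathcal V|$. The stream offers one item per step and cycles through the order

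$$\text{points of }R_0;\quad\text{points of }R_1,\ \text{then }R_1;\quad\dots;\quad\text{points of }R_k,\ \text{then }R_k .$$

The first $k$ steps select the points of $R_0$. For $i\ge1$, each arriving point of $R_i$ replaces a point of $R_{i-1}$, for a gain of $1<\eta$. When the item $R_i$ arrives, its points are already covered, so taking it would lose $1$ and the selection stays put. After step $n$ the selection thus consists of the points of $R_k$. The next $k+1$ items are lighter points and change nothing.

Steps $k+1,\dots,n+k+1$ are therefore $\rho+1$ failures in a row, and the algorithm halts with value $k(k+1)$. The $k$ whole rows show that $\mathrm{OPT}\ge k^2(k+1)/2$. So the right side of (4.1) is at least $k^2(k+1)/4-2k$, which exceeds $k(k+1)$ for $k\ge6$. □
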